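# Almost linear-time likelihood inference in hidden Markov models with Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a hidden Markov model (HMM) driven by a latent Gaussian field is a high-dimensional integral whose integrand may have exponentially many modes. A recent scalable method combines a banded forward algorithm with the Laplace approximation, whose error cannot be tuned. We ask whether the likelihood itself can be computed at almost linear cost.

For well-conditioned fields whose covariance decays exponentially in time, we compute the log-likelihood of $T$ observations to within $\varepsilon$, deterministically, in $T\exp\{O(\sqrt{\log(T/\varepsilon)})\}$ operations. The field need not be Markovian, the hidden chain need not be ergodic, and no log-concavity is required. The exponent is optimal under the counting exponential time hypothesis. For long-memory fractional noise, we also obtain almost linear cost on data from the model, provided the data are informative about the field. For a spatial Matérn field sampled along a general track, no polynomial-time algorithm exists under the noisy 3-XOR hypothesis, even with two states and data from the model.

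**Keywords:** Markov-switching models, Gaussian process, marginal likelihood, forward algorithm, long memory, computational complexity

## 1 Introduction

Gaussian fields allow a hidden Markov model to account for trends, correlated disturbances and spatial effects. They also destroy the recursion that makes its likelihood cheap. Fischer (2026) recovers speed by banding the forward algorithm, which makes the Hessian with respect to the field sparse, and then applying the Laplace approximation. He proves that the banding error decays geometrically for uniformly ergodic chains, bounded positive densities and a compact latent space. That bound concerns the likelihood *given* the field, so it leaves the integral over the field uncontrolled.

This gap does not close with more data. If field values and states are serially independent, the Laplace error in the log-likelihood is a sum of $T$ independent errors, whatever the bandwidth. The high-dimensional expansions of Katsevich and Katsevich (2026) require the dimension to be small relative to the sample size, whereas here the two are equal.

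Methods with an accuracy parameter face other obstacles. Grid filters (Kitagawa, 1987) and moment filters (Zhao and Sarmavuori, 2023) need a Markov field with a low-dimensional state. A general short-memory field is approximately Markov of order $\log(T/\varepsilon)$, which leads to $(T/\varepsilon)^{O(\log\log(T/\varepsilon))}$ grid states. Rohrbach et al. (2022) obtain tensor-train ranks of this same order for $L^2$ approximation of Gaussian densities, under a weaker decay condition than ours. Without structural restrictions, even approximate inference in conditionally Gaussian networks is NP-hard (Lerner and Parr, 2001). We know of no published algorithm with almost linear cost and a relative error guarantee for models that combine hidden states with a non-Markov field.

We give such an algorithm and a matching lower bound. We then settle two further cases: (1) long memory, where almost linear time is still possible, and (2) spatial fields, where it is not. The algorithm carries a small set of weighted paths and repeatedly replaces it by a subset with the same moments. This step is the recombination of Litterer and Lyons (2012), and its unbiased form follows Deville and Tillé (2004). Our contribution is to show that a subpolynomial number of moments controls the *relative* error, however many modes the posterior has. Costs with a square root of a logarithm in the exponent are also known, by other methods, for short-range quantum chains (Kuwahara et al., 2021).

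## 2 Methods

### 2.1 Hidden Markov models

Let $\mathbf u=(u_1,\dots,u_T)^\top\sim\mathcal N(0,K)$. Given $\mathbf u$, the states $S_t\in\{1,\dots,N\}$ form a Markov chain with $S_0\sim\boldsymbol\delta$ and transition matrices $\Gamma^{(t)}(u_t)=(\gamma^{(t)}_{ij}(u_t))$. Given the field and the states, the observations are independent, and $Y_t$ has density $f_{tj}(\cdot\mid u_t)$ when $S_t=j$. The index $t$ accommodates covariates, a field mean and missing values.

For fixed data, let $G_t(v)$ be the matrix with entries
$$G_{tij}(v)=\gamma^{(t)}_{ij}(v)\,f_{tj}(y_t\mid v).$$
We take these functions to be locally integrable, as they are for almost every data set.

### 2.2 Gaussian processes with short memory

**Assumption 1.** For some $\lambda\in(0,1]$, we have $K\succeq\lambda I$ and $|K_{st}|\le\lambda^{-1}e^{-\lambda|s-t|}$ for all $s,t$.

This covers regularly sampled Matérn processes of any smoothness, and squared-exponential processes. Stationarity is not required, and $K^{-1}$ may be dense.

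Write $p_t(\cdot\mid u_{1:t-1})$ for the conditional density of $u_t$. Following Vecchia (1988), let $\tilde p_t$ be its conditional density given only the previous $k$ values.

### 2.3 Example model formulations

The two formulations of Fischer (2026) take the following form.

**Example 1.** $Y_t=X_t+u_t$, where $\{X_t\}$ is an HMM independent of $\mathbf u$. Then $G_{tij}(v)=\gamma_{ij}^{(t)}f_j(y_t-v)$.

**Example 2.** The value $u_t=u(\mathbf r_t)$ of a field at location $\mathbf r_t$ is added to multinomial logit predictors of the transition probabilities.

To obtain a guarantee for every data set, we use one tail condition.

**Assumption 2.** For some $b\ge1$, each function $e^{-b|v|}G_{tij}(v)$ is finite and non-increasing on $[b,\infty)$, and finite and non-decreasing on $(-\infty,-b]$.

Nothing is required on $(-b,b)$, and $b$ may depend on the data. Example 2 satisfies the condition with $b=1$, for arbitrary emission densities. Example 1, with unimodal densities $f_j$ having modes $m_j$, satisfies it with $b=1+\max_{t,j}|y_t-m_j|$.

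### 2.4 Inference via marginal likelihood

The quantity to be computed is
$$\mathcal L=\int_{\mathbb R^T}\boldsymbol\delta\,G_1(u_1)\cdots G_T(u_T)\mathbf 1^\top\prod_{t=1}^Tp_t(u_t\mid u_{1:t-1})\,d\mathbf u.\tag{1}$$
We first restrict the integral to $[-R,R]^T$, obtaining $\mathcal L_R$. We then replace each measure $G_{tij}(v)\,dv$ on $[-R,R]$ by its $n$-point Gauss rule. This rule has positive weights and reproduces all moments of order below $2n$. A zero measure has the empty rule.

The result is a finite sum $\mathcal L^q$ over *paths*, meaning sequences of states and nodes. There are exponentially many paths, and the field prevents us from merging those that end in the same state.

### 2.5 A pruned forward algorithm

We describe a path by its current state and by linear summaries of its field values, each with a positive integer *grade*. Under Assumption 1, the summary of grade $m\le k$ at time $t$ is simply $u_{t+1-m}$.

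Given integers $m_0,a_0,l_0$, call a summary *near* if its grade is at most $m_0$, and *far* otherwise. Let $\Lambda$ consist of the monomials in the summaries that have

- total degree at most $a_0$ in the near summaries, and
- weighted degree at most $l_0$ in the far summaries, each factor counting with its grade.

Put $D=|\Lambda|$. The influence of a far monomial on the future decays exponentially in its weighted degree, so $l_0=O(\log(T/\varepsilon))$ will suffice. Far monomials correspond to partitions of integers up to $l_0$, of which there are only $e^{O(\sqrt{l_0})}$.

**Algorithm 1: Pruning.** Repeat while more than $D$ paths have positive weight.

1. Take $D+1$ of them, with weight vector $\mathbf w$. Find $\mathbf c\ne0$ with $\sum_i c_iP(\text{path}_i)=0$ for all $P\in\Lambda$.
2. Let $x_+,x_->0$ be the largest numbers with $\mathbf w+x_+\mathbf c\ge0$ and $\mathbf w-x_-\mathbf c\ge0$.
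3. Replace $\mathbf w$ by $\mathbf w+x_+\mathbf c$ with probability $x_-/(x_++x_-)$, and by $\mathbf w-x_-\mathbf c$ otherwise. The deterministic version always takes the first option.

Since $1\in\Lambda$, the vector $\mathbf c$ has entries of both signs. Each pass therefore removes a path while preserving all moments in $\Lambda$. The randomised version also preserves every weight in expectation.

**Algorithm 2: Pruned forward algorithm.**

1. Start with one path in each state $i$, of weight $\delta_i$.
2. For $t=1,\dots,T$:
   - Extend each path ending in state $i$ by every state $j$ and every node $v$ of the rule for $G_{tij}$. Multiply its weight by the node weight and by $\tilde p_t(v\mid\text{path})$, and update its summaries.
   - For each $j$, apply Algorithm 1 to the paths ending in $j$.
3. Return the total weight $\hat{\mathcal L}$.

**Theorem 1 (Almost linear time under short memory).** *Suppose Assumption 1 holds, and let $\varepsilon\in(0,1/2)$ and $b\ge1$. The deterministic version of Algorithm 2 can be tuned to use $TN^2$ Gauss rules with $O(b^2+\log(T/\varepsilon))$ nodes each, and at most*
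$$TN^2\exp\Big\{C\sqrt{\log(T/\varepsilon)}+C\log^2(2b)\Big\}$$
*further operations, where $C$ depends only on $\lambda$. Its output satisfies*
$$|\log\hat{\mathcal L}-\log\mathcal L|\le\varepsilon$$
*in each of the following settings.*

*(i) **Arbitrary data:** for every data set with $\mathcal L>0$ for which Assumption 2 holds.*

*(ii) **Arbitrary HMM:** with $b=1$ and no condition on transitions or emissions, with probability at least $1-\varepsilon$ for data drawn from the model.*

All proofs are in Appendix A.1. If Assumptions 1 and 2 hold uniformly over a parameter set, part (i) approximates the whole likelihood surface, whether or not the model is correct. The exact log-likelihood at any maximiser of $\hat{\mathcal L}$ is then within $2\varepsilon$ of its supremum. Taking $N=1$ and indicator functions for $G_t$ gives the same relative guarantee for Gaussian orthant probabilities.

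The square root cannot be improved. The counting exponential time hypothesis (#ETH) states that, for some $c>0$, no deterministic algorithm counts the satisfying assignments of $n$-variable 3-CNF formulas in time $e^{cn}$.

**Theorem 2 (Optimality of the exponent).** *Under #ETH, no deterministic algorithm computes $\log\mathcal L$ to within $\varepsilon$ in time $T^{O(1)}\exp\{o(\sqrt{\log(T/\varepsilon)})\}$. This holds already for two-state models with logistic transitions, $\lambda=1/2$ and $b=1$.*

The hard instances have small $\varepsilon$, so a cost of $T\operatorname{polylog}T$ at fixed accuracy is not excluded.

### 2.6 Practical implementation

We count arithmetic operations on real numbers and evaluations of elementary functions. The HMM is accessed only through the one-dimensional Gauss rules. Remarks 2 and 3 show that point evaluations suffice for analytic kernels, and that the upper bound also holds in bit operations for the instances of Theorem 2. The constants are large, and we report no numerical experiments.

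## 3 Case studies

We examine two ways in which Assumption 1 can fail.

### 3.1 State switching under long memory

Regime switching and long memory are easily mistaken for one another (Diebold and Inoue, 2001), which makes a likelihood containing both desirable. Let $\mathbf u$ be the stationary Gaussian ARFIMA$(0,d,0)$ process, with $0<d<1/2$ and unit innovation variance. Its covariances decay like $|s-t|^{2d-1}$, so every time scale links past and future.

Pruning can still succeed, because the data determine slow components of the field far more precisely than the prior does. We express this as follows.

**Assumption 3.** There are statistics $\hat u_t(\mathbf y)$, a constant $C_0\ge1$ and an exponent $r$ with $1/2\le1/r<1/2+d$, such that for all $\mathbf a\ne0$,
$$\mathbb E\exp\frac{|\langle\mathbf a,\mathbf u-\hat{\mathbf u}\rangle|}{C_0\|\mathbf a\|_r}\le2.$$

Thus sums of $u_t-\hat u_t$ over $m$ time points are of order at most $m^{1/r}$, while sums of $u_t$ are of order $m^{1/2+d}$. Crude statistics suffice.

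**Proposition 1.** *Suppose that any two rows of each transition matrix are within total variation distance $\rho<1$. Then Assumption 3 holds, uniformly in $T$, in either of the following settings.*

*(a) The model is Example 1, and the state-dependent distributions of $X_t$ have a finite exponential moment. One may take $\hat u_t=y_t-\mathbb EX_t$.*

*(b) The functions $\Gamma(v)$ and $f_j(\cdot\mid v)$ do not depend on $t$. For some bounded $\varphi$, both $\Gamma(v)$ and $m_j(v)=\int\varphi(y)f_j(y\mid v)\,dy$ have two bounded continuous derivatives. Finally,*
$$c_*=\lim_{t\to\infty}\frac{d}{dx}\,\mathbb E_{\mathbf u+x\mathbf 1}\,\varphi(Y_t)\Big|_{x=0}\ne0,$$
*where the subscript means that the field is shifted by $x$. One may take $\hat u_t=(\varphi(y_t)-\bar\varphi)/c_*$, with $\bar\varphi=\lim_t\mathbb E\varphi(Y_t)$. Both limits exist.*

Part (b) asks that the mean of some statistic responds to the level of the field. It is a quantitative form of the reduction principle of Taqqu (1975).

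For this field we use exponentially weighted sums at dyadic scales, both as summaries and to compute $\tilde p_t$. Before pruning, we discard paths whose summaries are far from those of $\hat{\mathbf u}$.

**Theorem 3 (Almost linear time under long memory).** *Suppose Assumption 3 holds, and let $\varepsilon\in(0,1/2)$. Given $\mathbf y$ and $\hat{\mathbf u}$, the randomised version of Algorithm 2, with these modifications, achieves*
$$\int\mathbb E\big|\hat{\mathcal L}(\mathbf y)-\mathcal L(\mathbf y)\big|\,d\mathbf y\le\varepsilon.$$
*It uses $TN^2$ Gauss rules with $O(\log^2(T/\varepsilon))$ nodes each, $O(\log^2(T/\varepsilon))$ one-dimensional integrals depending only on $d$, and*
$$TN^2\exp\{C\log^{2/3}(T/\varepsilon)\}$$
*further operations. Here $C$ depends only on $d$, $r$ and $C_0$.*

In particular, the expected relative error on data from the model is at most $\varepsilon$. If the data come from another parameter value $\theta_0$, the same bound gives $\mathbb E_{\theta_0}[\,|\hat{\mathcal L}_\theta-\mathcal L_\theta|/\mathcal L_{\theta_0}]\le\varepsilon$. Likelihood ratios against the truth are therefore accurate as well.

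### 3.2 Movement through a spatial field

Now let $u$ be a planar Matérn field in Example 2. If the track satisfies $|\mathbf r_s-\mathbf r_t|\ge c|s-t|$ for some $c>0$, Theorem 1 applies (Remark 1). A track that returns to earlier locations links distant times, and this changes the problem fundamentally.

We use the following standard conjecture (see Alekhnovich, 2003; Applebaum et al., 2010).

**Noisy 3-XOR hypothesis.** There are $\vartheta\in(0,1/2)$ and $\chi>0$ with the following property. Draw $m=\lceil n^{1+\chi}\rceil$ independent uniform triples $I_i\subset\{1,\dots,n\}$. No randomised polynomial-time algorithm, given the triples and labels $B_i$, distinguishes with constant advantage between

- independent uniform signs $B_i$, and
- $B_i=\prod_{j\in I_i}\sigma_j$ for a hidden uniform $\boldsymbol\sigma\in\{\pm1\}^n$, each label flipped independently with probability $\vartheta$.

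**Theorem 4 (Spatial fields are hard on typical data).** *Assume this hypothesis, and fix a planar Matérn field with unit variance. There are $\varepsilon_0>0$ and a fixed two-state model of the type in Example 2 for which the following is impossible in randomised polynomial time: for every track, to compute $\log\mathcal L$ to within $\varepsilon_0$, with probability at least $1-\varepsilon_0$, on data drawn from the model.*

The model has binary emissions, half of them missing. Parities have been used to show that *learning* HMMs is hard (Mossel and Roch, 2006), and Barak and Moitra (2016) relate 3-XOR to noisy tensor completion. Our reduction draws on both ideas, but all parameters of our model are known.

## 4 Discussion

For the temporal fields considered here, multimodality does not prevent accurate likelihood evaluation at almost linear cost. Under short memory, the chain need not forget its past either, because pruning never mixes paths that end in different states. The cost is governed by how the field couples past and future.

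For spatial fields, any comparable guarantee must restrict the track or the observation model. Our hard tracks make long jumps, so Theorem 4 does not imply that the Laplace approximation performs poorly on the movement data of Fischer (2026). Diffusive tracks remain open, as do the optimal exponent under long memory and a practical implementation.

## A Appendix

### A.1 Proofs

#### Notation

Positive constants $c,C$ may change from line to line. The Euclidean norm is $|\cdot|$. Write $Q=K^{-1}=A^\top A$, with $A$ lower triangular with positive diagonal. Then $A\mathbf u$ is standard normal, and
$$p_t(u_t\mid u_{1:t-1})=(2\pi)^{-1/2}A_{tt}\exp\{-(A\mathbf u)_t^2/2\}.$$

Let $\mu_t$ be the measure on paths of length $t$ obtained by using the exact $p_t$ and never pruning. Let $\beta_t(\text{path})$ be the total exact weight of the continuations of a path. Thus $\beta_T=1$ and $\mu_t(\beta_t)=\mathcal L^q$ for every $t$. Moreover,
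$$\beta_t(\text{path})=\sum_{\text{continuations}}(\text{non-negative coefficient})\times e^{-|\mathbf e|^2/2},\qquad\mathbf e=(A\mathbf u)_{t+1:T}.\tag{2}$$
The continuations and their coefficients depend on the path only through its current state.

Let $\hat\mu_t$ be the measure held by Algorithm 2 after step $t$. Then $\hat\mu_0(\beta_0)=\mathcal L^q$ and $\hat\mu_T(\beta_T)=\hat{\mathcal L}$. Throughout, $\eta=c\varepsilon/T<1/2$ with $c$ sufficiently small.

**Lemma 1 (Quadrature preserves relative accuracy).** *Let $H\ge0$, $B=R^2\max_t\sum_s|Q_{ts}|+HR$ and $n\ge5B+\log(2/\eta)$. Insert a factor $e^{\langle\mathbf h,\mathbf u\rangle}$ with $\|\mathbf h\|_\infty\le H$ into both $\mathcal L_R$ and $\mathcal L^q$. The resulting quantities agree within a factor $e^{3T\eta}$.*

*Proof.* Fix the state sequence and replace the $T$ measures one at a time. With the other coordinates fixed in $[-R,R]$, the function integrated against $G_{tij}(v)\,dv$ is proportional to $F(v)=\exp(-Q_{tt}v^2/2+hv)$, where $|h|R\le B$.

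We have $|F|\le e^{4B}$ on the complex disc $|v|\le2R$, and $F\ge e^{-2B}$ on $[-R,R]$. By Cauchy's estimate, the Taylor polynomial of degree $2n-1$ has relative error at most $2\cdot4^{-n}e^{6B}\le\eta$ on $[-R,R]$. Both measures are positive and give this polynomial the same integral. Their integrals of $F$ therefore agree within a factor $(1+\eta)/(1-\eta)\le e^{3\eta}$. ∎

**Lemma 2 (Few monomials suffice).** *Fix $\tau>0$ and $\kappa\in\{1,2\}$. Consider countably many variables $\xi_\nu$ with grades $\omega_\nu\ge1$, at most $m^{\kappa-1}$ of them having grade $m$. Let $M\ge M_0+\log(1/\eta)$, and define $\Lambda$ by*
$$m_0=\lceil3\tau^{-1}\log M\rceil,\qquad a_0=\lceil CM^3\rceil,\qquad l_0=\lceil C\log(1/\eta)\rceil,$$
*with $M_0$ and $C$ sufficiently large in terms of $\tau$. Then*
$$\log D=O\big(\log^{\kappa/(\kappa+1)}(1/\eta)+\log^{\kappa+1}M\big).\tag{3}$$
*Given real vectors $\mathbf e^0$ and $\mathbf g_\nu$ with $|\mathbf g_\nu|\le1$, put*
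$$\mathbf e=\mathbf e^0+\sum_\nu\xi_\nu\mathbf g_\nu,\qquad\zeta=\sum_\nu e^{-\tau\omega_\nu}|\langle\mathbf g_\nu,\mathbf e\rangle|.$$
*There is $P\in\operatorname{span}\Lambda$ such that, whenever $|\xi_\nu|\le Me^{-3\tau\omega_\nu}$ for all $\nu$,*
$$\big|e^{-|\mathbf e|^2/2}-P(\xi)\big|\le\big(\eta+e^{4M\zeta}\mathbb 1\{\zeta>M^2\}\big)\,e^{-|\mathbf e|^2/2}.\tag{4}$$

*Proof.* For complex $z,w$, replace each near $\xi_\nu$ by $z\xi_\nu$ and each far $\xi_\nu$ by $w^{\omega_\nu}\xi_\nu$. This changes $\mathbf e$ to some $\mathbf e+\mathbf d$. Define
$$F(z,w)=\exp\Big\{-\tfrac12\sum_i(e_i+d_i)^2\Big\}=\sum_{a,l\ge0}F_{al}z^aw^l,$$
which is holomorphic for $|w|<e^{3\tau}$. Each $F_{al}$ is a polynomial in $\xi$, of degree $a$ in the near variables and weighted degree $l$ in the far ones. Its coefficients depend only on $\mathbf e^0$ and the $\mathbf g_\nu$. Take $P=\sum_{a\le a_0,\,l\le l_0}F_{al}$.

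Write $F_*=F(1,1)$. Then $|F(z,w)|\le F_*\exp(|\langle\mathbf d,\mathbf e\rangle|+|\mathbf d|^2/2)$. For $|z|\le2$ and $|w|\le e^\tau$, each $\xi_\nu$ changes by at most $3Me^{-2\tau\omega_\nu}$. Cauchy's estimate gives
$$|F_{al}|\le2^{-a}e^{-\tau l}e^{3M\zeta+CM^2}F_*.\tag{5}$$
If $\zeta>M^2$, summing (5) over all $a,l$ proves (4), provided $M_0$ is large.

Suppose $\zeta\le M^2$. For $z=1$ and $|w|\le e^\tau$, only far variables change, each by at most $2Me^{-2\tau\omega_\nu}\le2M^{-2}e^{-\tau\omega_\nu}$. Hence $|F(1,w)|\le CF_*$, and so $|\sum_aF_{al}|\le Ce^{-\tau l}F_*$. Use this for $l>l_0$, and use (5) for $l\le l_0$, $a>a_0$. We obtain
$$|F_*-P|\le\big(Ce^{-\tau l_0}+C2^{-a_0}e^{CM^3}\big)F_*\le\eta F_*.$$

It remains to count. There are at most $(a_0+1)^{m_0^\kappa}$ near monomials. For any $x>0$, the logarithm of the number of far monomials is at most
$$xl_0-\sum_{m\ge1}m^{\kappa-1}\log(1-e^{-xm})=xl_0+\sum_{i\ge1}\frac1i\sum_{m\ge1}m^{\kappa-1}e^{-xim}\le xl_0+2x^{-\kappa}.$$
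Taking $x=l_0^{-1/(\kappa+1)}$ gives (3). ∎

**Lemma 3 (Decay of regression coefficients).** *Under Assumption 1, there is $\tau>0$ with $|Q_{ts}|+|A_{ts}|\le Ce^{-3\tau|t-s|}$. For $R\ge1$, we have $|\log\tilde p_t-\log p_t|\le CR^2e^{-2\tau k}$ on $[-R,R]^T$.*

*Proof.* We use the argument of Combes and Thomas (1973). Let $K'$ be any principal submatrix of $K$, and let $E=\operatorname{diag}(e^{3\tau s})$. For small $\tau$, the absolute row and column sums of $EK'E^{-1}-K'$ are at most $\lambda/2$. Hence $\|EK'^{-1}E^{-1}\|\le2/\lambda$, and by symmetry $|(K'^{-1})_{ts}|\le(2/\lambda)e^{-3\tau|t-s|}$.

Let $\mathbf x$ be the last column of $K_{1:t,1:t}^{-1}$. Row $t$ of $A$ is $\mathbf x^\top/\sqrt{x_t}$, and $c\le x_t\le C$. This proves the first claim.

The density $\tilde p_t$ is obtained in the same way from the last column $\tilde{\mathbf x}$ of $K_{II}^{-1}$, where $I$ is the window of the last $k+1$ indices. With $I'$ the earlier indices,
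$$K_{II}(\tilde{\mathbf x}-\mathbf x_I)=K_{II'}\mathbf x_{I'}.$$
Thus $\|\tilde{\mathbf x}-\mathbf x_I\|_1+\|\mathbf x_{I'}\|_1\le C\sqrt{k+1}\,e^{-3\tau k}$. Substituting in the formula for $p_t$ proves the second claim. ∎

The next lemma is in the spirit of the probability estimates of Ruelle (1976).

**Lemma 4 (The posterior stays in a box).** *Under Assumptions 1 and 2, $\mathcal L_R\ge(1-\varepsilon/4)\mathcal L$ for $R=C(b+\sqrt{\log(T/\varepsilon)})$.*

*Proof.* Fix a state sequence of positive posterior probability. Let $\mathbb E$ refer to the resulting posterior density, which is proportional to $e^{-\mathbf u^\top Q\mathbf u/2}\prod_sg_s(u_s)$, where each $g_s$ is an entry of $G_s$. Fix $t$, and put
$$x_s=\operatorname{sign}(u_s)(|u_s|-b)_+,\qquad w_s=e^{-2\tau'|s-t|},\qquad V=\sum_sw_sx_s^2.$$
We claim that, for every integer $p\ge0$,
$$\mathbb E[x_sV^p(Q\mathbf u)_s]\le\mathbb E[\partial_s(x_sV^p)+b|x_s|V^p].\tag{6}$$
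On $u_s\ge b$, the function $\Phi=x_sV^pe^{bu_s-\mathbf u^\top Q\mathbf u/2}$ is non-negative and vanishes at both ends. By Assumption 2, $e^{-bu_s}g_s(u_s)$ is a positive mixture of indicators of intervals starting at $b$. Its integral against $\partial_s\Phi$ is therefore non-negative. Reflection treats $u_s\le-b$, and all terms vanish in between. This proves (6).

Let $W=\operatorname{diag}(w_s)$. By Lemma 3, for small $\tau'$ we have $\|W^{1/2}QW^{-1/2}-Q\|\le\lambda_{\min}(Q)/2$, so $\mathbf x^\top WQ\mathbf x\ge cV$. Also $\|\mathbf u-\mathbf x\|_\infty\le b$ and $\sum_sw_s|x_s|\le C\sqrt V$. Multiplying (6) by $w_s$ and summing gives
$$c\,\mathbb EV^{p+1}\le(C+2p)\,\mathbb EV^p+Cb\,\mathbb EV^{p+1/2}.$$
Since $Cb\sqrt V\le cV/2+C'b^2$, induction yields $\mathbb EV^p\le\{C(b^2+p)\}^p$.

Now $|u_t|\le b+\sqrt V$, so Markov's inequality gives $\Pr(|u_t|>C(b+\sqrt p))\le e^{-p}$. Take $p=\lceil\log(4T/\varepsilon)\rceil$, sum over $t$, and average over state sequences. ∎

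#### Proof of Theorem 1

Take $R$ as in Lemma 4. In setting (i), $\mathcal L_R\ge(1-\varepsilon/4)\mathcal L$. In setting (ii),
$$\mathbb E[1-\mathcal L_R/\mathcal L]=\Pr(\|\mathbf u\|_\infty>R)\le2Te^{-\lambda R^2/2}\le\varepsilon^2/4,$$
so the same inequality holds with probability at least $1-\varepsilon$. Lemma 1, with $H=0$, shows that $\mathcal L^q$ and $\mathcal L_R$ agree within a factor $e^{3T\eta}$, using the stated number of nodes.

Fix $t$. By Lemma 3, the part of column $t+1-\nu$ of $A$ below row $t$ has $\ell^1$ norm at most $C_1e^{-3\tau\nu}$. Let $\mathbf g_\nu$ be this vector divided by $C_1e^{-3\tau\nu}$, and set
$$\xi_\nu=C_1e^{-3\tau\nu}u_{t+1-\nu},\qquad\omega_\nu=\nu.$$
In (2) we then have $\mathbf e=\mathbf e^0+\sum_\nu\xi_\nu\mathbf g_\nu$, where $\mathbf e^0$ depends only on the continuation. All nodes lie in $[-R,R]$, so $\|\mathbf e\|_\infty\le CR$ and $\zeta\le CR$.

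Apply Lemma 2 with $\kappa=1$ and $M=C(R+\log(1/\eta))$. Its condition on $\xi$ holds for every path, and the indicator in (4) vanishes for every continuation. Summing (4) over continuations gives, for each current state, a polynomial $P_t\in\operatorname{span}\Lambda$ with
$$|\beta_t-P_t|\le\eta\beta_t.$$
Pruning preserves both positivity and the integral of $P_t$. It therefore changes the integral of $\beta_t$ by a factor of at most $e^{3\eta}$.

Choose $k=O(\log(TR/\varepsilon))$ so that $k\ge\max(m_0,l_0)$ and the error in Lemma 3 is at most $\eta$. Each extension step then contributes a factor of at most $e^\eta$. Altogether,
$$|\log\hat{\mathcal L}-\log\mathcal L|\le7T\eta-\log(1-\varepsilon/4)\le\varepsilon.$$

Each step creates at most $N^2nD$ paths. Each removal costs $O(D^3)$ operations, and computing $\tilde p_t$ and evaluating a monomial take time polynomial in $M$. The operation count follows from (3). ∎

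#### Proof of Theorem 2

Dell et al. (2014, Theorem 1.3(i)) show that, under #ETH, the permanent of a matrix $W\in\{-1,0,1\}^{n\times n}$ with $m$ non-zero entries cannot be computed in time $e^{o(m)}$. We may assume that no row or column is zero, so $n\le m$. Put $T=2n$ and
$$K=\begin{pmatrix}I&zW\\zW^\top&I\end{pmatrix},\qquad z=2^{-C_2m}.$$
For a large integer $C_2$, Assumption 1 holds with $\lambda=1/2$.

Let the state start at $+1$ and change sign at time $t$ with probability $1/(1+e^{-u_t})$. Observe only that $S_T=+1$. Assumption 2 holds with $b=1$. With $\psi(v)=-\tanh(v/2)$,
$$2\mathcal L-1=\mathbb E\prod_{t=1}^T\psi(u_t).$$

This Gaussian integral is holomorphic in $z$ for $|z|<1/n$. Its Taylor coefficients follow from the identity $\partial\,\mathbb EF/\partial K_{st}=\mathbb E\,\partial_s\partial_tF$ for $s\ne t$ (Price, 1958). View the non-zero entries of $W$ as the edges $\ell$ of a bipartite graph on $\{1,\dots,T\}$. For $Z$ standard normal,
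$$2\mathcal L-1=\sum_{(k_\ell)\in\mathbb N_0^m}\ \prod_\ell\frac{(zW_\ell)^{k_\ell}}{k_\ell!}\prod_t\mathbb E\psi^{(d_t)}(Z),\qquad d_t=\sum_{\ell\ni t}k_\ell.$$
Since $\mathbb E\psi(Z)=0$, only terms with all $d_t\ge1$ survive. Those of lowest order are the perfect matchings. They sum to $c_1^{2n}z^n\operatorname{per}W$, where $c_1=|\mathbb E\psi'(Z)|>0$.

Integration by parts against Hermite polynomials gives $|\mathbb E\psi^{(d)}(Z)|\le\sqrt{d!}$. The multinomial theorem gives $d_t!\le\deg(t)^{d_t}\prod_{\ell\ni t}k_\ell!$. A surviving term of order $p=\sum k_\ell$ is therefore bounded by
$$z^p\prod_t\deg(t)^{d_t/2}\le z^p\,2^mn^{p-n}.$$
Here we used $\deg(t)\le n$ and $\prod_t\deg(t)\le2^{2m}$. There are at most $2^{m+p}$ terms of order $p$. Hence, for large $C_2$,
$$\big|2\mathcal L-1-c_1^{2n}z^n\operatorname{per}W\big|\le2^{2m+n+2}nz^{n+1}\le c_1^{2n}z^n/8.$$

Thus $\log\mathcal L$ to accuracy $\varepsilon=2^{-Cm^2}$ determines the integer $\operatorname{per}W$ by rounding. Since $|\operatorname{per}W|\le2^m$, only $O(m)$ bits of $c_1$ are needed, and quadrature supplies them in polynomial time. Finally, $\sqrt{\log(T/\varepsilon)}=O(m)$, so the supposed algorithm would compute the permanent in time $e^{o(m)}$. ∎

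#### Proof of Theorem 3

*Step 1: the matrix $A$.* Hosking (1981) gives the coefficient of $u_{t+1-i}$ in the regression of $u_{t+1}$ on $u_{1:t}$ as
$$-\binom ti\frac{\Gamma(i-d)\,\Gamma(t-d-i+1)}{\Gamma(-d)\,\Gamma(t-d+1)},$$
where $\Gamma$ now denotes the gamma function. Equivalently, for $s\le t$,
$$A_{ts}=\frac{\pi_{t-s}\,q_s}{\sigma_tq_t},\qquad q_s=\frac{\Gamma(s-d)}{\Gamma(s)}\asymp s^{-d},\qquad\pi_i=\frac{\Gamma(i-d)}{\Gamma(-d)\,i!}.$$
The prediction variances satisfy $\sigma_{t+1}^2=\sigma_t^2\{1-d^2/(t-d)^2\}$ and $1\le\sigma_t\le C$.

Since $|\pi_i|\le C(1+i)^{-1-d}$, the absolute row sums of $A$ are $O(1)$ and its absolute column sums are $O(\log2T)$. Hence $\max_t\sum_s|Q_{ts}|=O(\log2T)$. The spectral density is bounded below, so $\|A\|\le C$. The beta integral gives, for $i\ge1$,
$$\pi_i=-\int_0^1x^{i-1}\varpi(x)\,dx,\qquad\varpi(x)=\frac{\sin\pi d}{\pi}\,x^{-d}(1-x)^d.$$

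*Step 2: summaries.* We use dyadic expansions of the kind found in fast multipole methods (Greengard and Rokhlin, 1987). For $m\ge0$, let $h=2^{-m}$ and $I_m=[1-h,1-h/2]$, with midpoint $x_m$. Put $\chi_m(x)=4(x-x_m)/h$, so that $|\chi_m|\le1$ on $I_m$. Then
$$x^i=\sum_{\ell\ge0}c_{m\ell}(i)\chi_m(x)^\ell,\qquad0\le c_{m\ell}(i)=\binom i\ell x_m^{i-\ell}(h/4)^\ell\le2^{-\ell}e^{-hi/4}.$$
The bound is Cauchy's estimate on the circle $|x-x_m|=h/2$.

Give $\nu=(m,\ell)$ the grade $\omega_\nu=m+\ell+1$, so that $\kappa=2$. At time $t$, define
$$Z_\nu=\sum_{i=0}^{t-1}c_{m\ell}(i)\,q_{t-i}u_{t-i}.$$
These summaries obey the update $Z_{m\ell}\leftarrow x_mZ_{m\ell}+(h/4)Z_{m,\ell-1}+\mathbb 1\{\ell=0\}q_tu_t$, with $Z_{m,-1}=0$.

Let $B_m=Ch^{1/2+d}(t+1/h)^d$. Define $\mathbf a_\nu$ by $\langle\mathbf a_\nu,\mathbf u\rangle=B_mZ_\nu$, and put
$$g_\nu(i)=-\frac1{B_m\sigma_{t+i}q_{t+i}}\int_{I_m}x^{i-1}\chi_m(x)^\ell\varpi(x)\,dx,\qquad1\le i\le T-t.$$
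By Step 1,
$$A_{t+1:T,\,1:t}\,u_{1:t}=\sum_\nu\langle\mathbf a_\nu,\mathbf u\rangle\,\mathbf g_\nu.\tag{7}$$

We have $\int_{I_m}\varpi\le Ch^{1+d}$ and $\sum_{i\ge1}(t+i)^{2d}e^{-h(i-1)}\le C(t+1/h)^{2d}/h$. Thus $|\mathbf g_\nu|\le1$ if the constant in $B_m$ is large. Splitting at $i=t/2$ and using $dr<1$ gives
$$\sum_{i<t}e^{-rhi/4}(t-i)^{-dr}\le Ct^{-dr}\min(t,1/h).$$
Consequently, with $\Delta=1/2+d-1/r\in(0,1)$ and $4\tau=\Delta\log2$,
$$\|\mathbf a_\nu\|_r\le C2^{-\ell}h^\Delta\min(1,th)^{1/r-d}\le Ce^{-4\tau\omega_\nu}.\tag{8}$$

*Step 3: the algorithm.* Take $R$ of order $\sqrt{\log(T/\varepsilon)}$, and $M\ge R$ and $k\ge\max(m_0,l_0)$ of order $\log(T/\varepsilon)$, all with large constants. Store the $O(k^2)$ summaries of grade at most $k$.

Define $\tilde p_t$ by truncating the first coordinate of (7), at time $t-1$, to these grades. By (8), the omitted part is at most $CTRe^{-3\tau k}$ on the box. There $|(A\mathbf u)_t|\le CR$, so $|\log\tilde p_t-\log p_t|\le\eta$.

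Return zero if $\|\hat{\mathbf u}\|_\infty>M$. By Assumption 3 and the Gaussian tails of $u_t$, this happens with probability at most $CTe^{-cM}$. Otherwise set $\xi_\nu=\langle\mathbf a_\nu,\mathbf u-\hat{\mathbf u}\rangle$. Before pruning at time $t$, discard the paths in
$$\mathcal B_t=\{|\xi_\nu|>Me^{-3\tau\omega_\nu}\text{ for some }\nu\text{ with }\omega_\nu\le k\}.$$
For $\omega_\nu>k$, (8) gives $|\xi_\nu|\le CTMe^{-4\tau\omega_\nu}\le Me^{-3\tau\omega_\nu}$ automatically.

By (7), $\mathbf e=\mathbf e^0+\sum\xi_\nu\mathbf g_\nu$, where $\mathbf e^0$ depends only on the continuation and the data. Lemma 2 therefore applies to all remaining paths. We prune using its monomials in $\xi$, and (3) gives the stated cost. We choose $n$ by Lemma 1 with $H=CM$, so $n=O(\log^2(T/\varepsilon))$.

*Step 4: error for fixed data.* Suppose $\|\hat{\mathbf u}\|_\infty\le M$. Pruning is unbiased, and discarding only removes weight. At every stage of step $t$, the expected measure is therefore at most $e^{t\eta}\mu_t\le2\mu_t$.

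Let $P_t$ be the polynomial obtained, for each state, by summing Lemma 2 over the continuations in (2). If pruning turns $\mu$ into $\mu'$, then $\mu'(P_t)=\mu(P_t)$. Conditionally on $\mu$, it follows that
$$\mathbb E|\mu'(\beta_t)-\mu(\beta_t)|\le2\mu(|\beta_t-P_t|).$$
Add the errors from extending, discarding and pruning, and apply (4). This gives
$$\mathbb E|\hat{\mathcal L}-\mathcal L^q|\le C\sum_{t=1}^T\mu_T\Big(\eta+\mathbb 1_{\mathcal B_t}+e^{4M\zeta_t}\mathbb 1\{\zeta_t>M^2\}\Big),\tag{9}$$
where $\zeta_t$ is the quantity $\zeta$ at time $t$.

*Step 5: integration over the data.* By (8), omitting any $\nu$ with $\mathbf a_\nu=0$,
$$\mathbb 1_{\mathcal B_t}\le e^{-cM}\sum_{\omega_\nu\le k}2\cosh\frac{\xi_\nu}{C_0\|\mathbf a_\nu\|_r}.$$
Put $W=\sum_\nu e^{-\tau\omega_\nu}\le C$. Jensen's inequality gives
$$e^{4M\zeta_t}\mathbb 1\{\zeta_t>M^2\}\le e^{-M^3+5M\zeta_t}\le e^{-M^3}\sum_\nu\frac{e^{-\tau\omega_\nu}}{W}\,2\cosh\big(5MW\langle\mathbf g_\nu,\mathbf e\rangle\big).$$

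For fixed data, both right-hand sides are positive combinations of functions $e^{\langle\mathbf h,\mathbf u\rangle}$ with $\|\mathbf h\|_\infty\le CM$. By Lemma 1, their $\mu_T$-integrals are at most twice the corresponding continuous integrals. Integrating these over $\mathbf y$ gives expectations under the model.

The first expectation is at most $Ck^2e^{-cM}$ by Assumption 3. The second is at most $2e^{-M^3+CM^2}$, because $\mathbf e$ is standard normal. Finally, $\int|\mathcal L^q-\mathcal L|\,d\mathbf y\le CT(\eta+e^{-cR^2})$. Together with (9),
$$\int\mathbb E|\hat{\mathcal L}-\mathcal L|\,d\mathbf y\le CT\big(\eta+e^{-cR^2}+k^2e^{-cM}+e^{-M^3+CM^2}\big)\le\varepsilon.\qquad∎$$

#### Proof of Proposition 1

It suffices to show $\|\langle\mathbf a,\mathbf u-\hat{\mathbf u}\rangle\|_{L^p}\le Cp\|\mathbf a\|_r$ for $p\ge2$. We may assume $\rho>0$. Each transition matrix contracts zero-sum row vectors in $\ell^1$ by the factor $\rho$.

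Consider a sum of uniformly bounded functions of the states $S_t$, with weights $a_t$. Its Doob martingale increments are bounded by $C\sum_{i\ge0}\rho^i|a_{t+i}|$. By Azuma's inequality, its centred $L^p$ norm is at most $C\sqrt p\,|\mathbf a|$. Conditionally independent, centred, subexponential emission errors add at most $Cp|\mathbf a|$. This proves (a), with $r=2$.

For (b), choose $r$ with $\max(1/2,2d)<1/r<1/2+d$, so that $|\mathbf a|\le\|\mathbf a\|_r$. Extend $\mathbf u$ to a two-sided stationary sequence, and put
$$\psi_t(\mathbf u)=\mathbb E[\varphi(Y_t)\mid\mathbf u]=\boldsymbol\delta\,\Gamma(u_1)\cdots\Gamma(u_t)\,\mathbf m(u_t).$$
Derivatives of $\Gamma$ have zero row sums, so
$$|\partial_{t-i}\psi_t|\le C\rho^i,\qquad|\partial_{t-i}\partial_{t-j}\psi_t|\le C\rho^{\max(i,j)}.$$

Let $c_{ti}=\mathbb E\,\partial_{t-i}\psi_t$, which is zero for $i\ge t$. By stationarity, passing from $t$ to $t+1$ amounts to replacing $\boldsymbol\delta$ by $\boldsymbol\delta\Gamma(u_0)$. This changes $\mathbb E\psi_t$ and each $c_{ti}$ by at most $C\rho^t$. Hence $\bar\varphi$ and $c_i=\lim_tc_{ti}$ exist, with
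$$|\mathbb E\psi_t-\bar\varphi|+\sum_i|c_{ti}-c_i|\le Ct\rho^t,\qquad|c_i|\le C\rho^i,\qquad c_*=\sum_ic_i.$$

Now decompose
$$c_*(\hat u_t-u_t)=\big[\varphi(Y_t)-\psi_t\big]+\Big[\psi_t-\mathbb E\psi_t-\sum_ic_{ti}u_{t-i}\Big]+\Big[\sum_ic_i(u_{t-i}-u_t)\Big]+E_t,$$
where $\|E_t\|_{L^p}\le C\sqrt p\,t\rho^t$. We bound the $\mathbf a$-weighted sum of each bracket. The argument for (a), applied conditionally on $\mathbf u$, treats the first. The third is a stationary Gaussian sequence with spectral density $O(|x|^{2-2d})$ at frequency $x$. This is bounded, so it contributes at most $C\sqrt p\,|\mathbf a|$.

For the second, we use Pisier's (1986) inequality: if $\mathbf Z$ is standard normal and $\Phi$ is a $C^1$ map between Euclidean spaces, then
$$\|\Phi(\mathbf Z)-\mathbb E\Phi(\mathbf Z)\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla\Phi(\mathbf Z)\|_{\mathrm{HS}}\big\|_{L^p}.$$
Apply it twice, as in Adamczak and Wolff (2015), writing $F=\sum_ta_t\psi_t$. The contribution is at most
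$$Cp\,\sup_{\mathbf u}\big\|K^{1/2}\nabla^2F\,K^{1/2}\big\|_{\mathrm{HS}}\le Cp\sum_{i,j\ge0}\rho^{\max(i,j)}\Big(\sum_{s,t}|a_s||a_t|K_{st}^2\Big)^{1/2}.$$
Here we split the Hessian by its two lags $i,j$ and used stationarity. Since $1/r>2d$, the squared autocovariances lie in $\ell^w$ for $1/w=2-2/r$. Young's convolution inequality bounds the right-hand side by $Cp\|\mathbf a\|_r$. ∎

#### Proof of Theorem 4

*The model.* Let $S_t\in\{\pm1\}$ change sign with probability $1/(1+e^{-u(\mathbf r_t)})$. At times $4i-3$ and $4i$, observe $S_t$ multiplied by an independent sign with mean $\sqrt{1-2\vartheta}$. All other observations are missing.

*The track.* Given the triples, take $n+m$ sites on a grid of spacing $\lceil\log^2n\rceil$, and let $T=4m$. At time $4i-3$, visit site $n+i$. At the next three times, visit the sites in $I_i$.

Covariances between distinct sites are $O(e^{-c\log^2n})$. The field values are therefore within total variation distance $o(1)$ of independent standard normals. In particular, the ratio of the true likelihood to the likelihood under independence tends to one in probability. We may work under independence, with $\varepsilon_0+o(1)$ in place of $\varepsilon_0$.

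Let $a_j=-\tanh(u(\text{site }j)/2)$ for $j\le n$, and put $W_i=Y_{4i-3}Y_{4i}$. Site $n+i$ is visited only once, so the switch there is a fair coin independent of everything else. Hence the $Y_{4i-3}$ are independent uniform signs, independent of $(\mathbf a,\mathbf W)$. Given $\mathbf a$ and the triples, the $W_i$ are independent with means
$$\bar W_i=(1-2\vartheta)\prod_{j\in I_i}a_j.$$

*Exact prediction is accurate.* The pairs $O_i=(I_i,W_i)$ are i.i.d. given $\mathbf a$. Round $\mathbf a$ to multiples of $1/m$. The rounded vector has entropy at most $n\log(2m+1)$, and rounding changes the law of each $O_i$ by $O(m^{-2})$ in Kullback–Leibler divergence. The mutual information therefore satisfies $\mathcal I(\mathbf a;O_{1:m})=O(n\log m)$.

By exchangeability, the chain-rule terms $\mathcal I(\mathbf a;O_i\mid O_{1:i-1})$ are non-increasing. The last is thus $O(n\log m/m)=o(1)$. For $P=\mathbb E[W_m\mid I_m,O_{1:m-1}]$, Pinsker's inequality gives $\mathbb E|P-\bar W_m|=o(1)$.

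*The distinguisher.* Given labels $B_i$, draw magnitudes $|a_j|$ independently from their distribution. For $i<m$, let $W_i$ be $B_i$ times an independent sign with mean $\prod_{j\in I_i}|a_j|$. Draw the $Y_{4i-3}$ uniformly. For planted labels this reproduces the model, with $a_j=\sigma_j|a_j|$.

Run the supposed algorithm on the two completions $W_m=\pm1$, and put
$$\hat P=\frac{\hat{\mathcal L}_+-\hat{\mathcal L}_-}{\hat{\mathcal L}_++\hat{\mathcal L}_-}\in[-1,1].$$
Each completion has conditional probability at least $\vartheta$ under the model. For planted labels, both runs are therefore accurate except with probability $2\varepsilon_0/\vartheta+o(1)$. The exact likelihoods would give $P$, so $\mathbb E|\hat P-P|\le\varepsilon_0+4\varepsilon_0/\vartheta+o(1)$. Consequently,
$$\mathbb E[\hat PB_m]\ge(1-2\vartheta)^2(\mathbb E|a_1|)^3-\varepsilon_0-4\varepsilon_0/\vartheta-o(1),$$
which is bounded away from zero for small $\varepsilon_0$.

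For uniform labels, $B_m$ is independent of $\hat P$, so the same expectation is zero. Accepting with probability $(1+\hat PB_m)/2$ contradicts the hypothesis. ∎

#### Remarks on the assumptions

*Remark 1 (Matérn fields).* Suppose $|\mathbf r_s-\mathbf r_t|\ge c|s-t|$. The covariances then decay exponentially in $|s-t|$. The Matérn spectral density decays only polynomially, so it dominates a multiple of the spectral density of a smooth covariance supported in a ball of radius $c/2$. The latter has a diagonal covariance matrix on the track. This gives the eigenvalue bound in Assumption 1.

*Remark 2 (Analytic kernels).* Suppose that, for every $|v|\le R$, the function $G_{tij}$ extends holomorphically to the unit disc about $v$, where its modulus is at most $e^{B'}G_{tij}(v)$. Logistic kernels satisfy this with $B'=O(1)$. Apply the proof of Lemma 1 to the product $G_{tij}F$, on intervals of length at most one. It shows that composite Gauss–Legendre rules achieve the same accuracy, with a number of nodes polynomial in $B$, $B'$, $R$ and $\log(1/\eta)$. Point evaluations of the kernel then suffice.

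*Remark 3 (Finite precision).* In Theorem 1, the values of $\beta_t$ at two paths with the same current state agree within a factor $e^{CR^2}$. Weights can therefore be rounded, relative to the largest weight in their state, to a number of bits polynomial in $M$. The same precision suffices for the nodes and for $\tilde p_t$. Pruning then amounts to finding a basic feasible solution of a rational linear system, which takes time polynomial in its size. With Remark 2, this gives the bound of Theorem 1 in bit operations for the instances of Theorem 2.
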